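\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\pa}{\mathbf{pa}}
\newcommand{\toP}{\overset{\mathbb{P}}{\longrightarrow}}

\title{Boosting Causal Additive Models: A Short Consistency Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Kertel and Klein that early-stopped
$L^2$-boosting recovers the causal order of a causal additive model. We split each response into
its projection onto the closure of the kernel space and an orthogonal remainder. A second-moment
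computation shows that boosting asymptotically fits none of the remainder, even when the
regression is misspecified. This determines the limit of the score for correct and incorrect
orderings at once, without concentration inequalities or empirical process theory. The tail,
entropy and eigenvalue assumptions of the original theorem are not needed, and the number of
boosting steps may be any sequence that diverges more slowly than the sample size.
\end{abstract}

\section{Introduction}

Causal discovery asks which variables of a system act on which others. From observational data
alone, this can be answered only under structural assumptions. In a Causal Additive Model (CAM),
each variable is a sum of non-linear functions of its parents in a Directed Acyclic Graph (DAG),
plus Gaussian noise. The DAG is then determined by the joint distribution \citep{peters2014}. The
main step in estimating it is to order the variables, since what remains is variable selection.

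\citet{cam} score an ordering by regressing each variable on its predecessors and summing the
logarithms of the residual variances. They prove consistency for regression on a growing set of
basis functions, and \citet{morville2025} obtain a consistent ordering from smooth backfitting.
\citet{kk} prove that the score is consistent when the regressions are computed by $L^2$-boosting
with additive Gaussian kernels. Theirs is the only proof of this theorem known to us; all
references to it are to the arXiv version of January 2024.

The difficulty lies in the incorrect orderings. There the regression function need not be
additive and the noise need not be independent of the predictors. Kertel and Klein handle this by
comparing the training error with the error on new data. They bound the Hilbert space norm of the
estimate using the Hanson--Wright inequality and upper and lower bounds on the eigenvalues of the
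Gram matrix. They then apply two uniform laws of large numbers, one based on covering numbers and
one on Rademacher complexities. A further argument treats the correct orderings.

We avoid this comparison. The score involves only training residuals, and these are an explicit
linear function of the responses, so their limit can be found directly. The tools are familiar.
The residual formula is due to \citet{by2003}. The shrinkage and bias estimates are of the kind
used by \citet{raskutti2014} and by \citet{kk}. Projecting onto the closure of the kernel space
and exploiting the orthogonality of the remainder is standard in kernel least squares
\citep[see][]{caponnetto2007,yao2007,rosasco2015}. That in-sample bounds can suffice for a
procedure built on residuals is also used by \citet{shah2020} in independence testing.

The paper contributes the following.
\begin{itemize}
\item Theorem~\ref{thm:boost} gives the limit of the training error of boosting for any bounded
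continuous kernel and any square-integrable response. Its proof takes less than a page and
replaces both statistical parts of the original argument.
\item Theorem~\ref{thm:main} deduces the main theorem of \citet{kk}, under fewer assumptions and
for a wider range of stopping times.
\item Proposition~\ref{prop:gap} supplies the population gap between correct and incorrect
orderings, for which \citet{kk} appeal to identifiability. We prove it by combining arguments of
\citet{cam} and \citet{rolland2022}, so that no identifiability theorem has to be quoted.
\end{itemize}
Section~\ref{sec:causal} introduces the model and the score, and Section~\ref{sec:background} the
regression estimator. Section~\ref{sec:dags} proves consistency and Section~\ref{sec:conclusion}
concludes. The Appendix proves Proposition~\ref{prop:gap}.

\section{Causal Discovery}\label{sec:causal}

Let $\X=(X_1,\dots,X_p)$ be a random vector, with $p$ fixed, and write $\X_A=(X_j)_{j\in A}$. Let
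$D^0$ be a DAG on $\{1,\dots,p\}$ in which node $k$ has the parent set $\pa(k)$. An ordering is a
permutation $\pi$ of the nodes, and $\varpi_\pi(k)=\{j:\pi(j)<\pi(k)\}$ is the set of nodes that
precede $k$. We call $\pi$ correct if $\pa(k)\subset\varpi_\pi(k)$ for all $k$, and write $\Pi^0$
for the set of correct orderings.

\subsection{Identifiability}

\begin{assumption}[CAM]\label{ass:cam}
For $k=1,\dots,p$,
\[
X_k=f^0_k(\X_{\pa(k)})+\varepsilon_k,\qquad
f^0_k(\x_{\pa(k)})=\sum_{j\in\pa(k)}f^0_{kj}(x_j).
\]
The $\varepsilon_k\sim\mathcal N(0,\sigma_k^2)$ are independent with $\sigma_k>0$, and each
$f^0_{kj}$ is three times differentiable and non-linear, that is, not affine.
\end{assumption}

Identifiability enters through the following inequality.

\begin{proposition}\label{prop:gap}
Let Assumption~\ref{ass:cam} hold and let $\pi\notin\Pi^0$. Let $g_1,\dots,g_p$ be measurable
functions such that $\tau_k^2:=\E[(X_k-g_k(\X_{\varpi_\pi(k)}))^2]$ is finite for all $k$. Then
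all $\tau_k^2$ are positive and
\[
\sum_{k=1}^p\log\tau_k^2>\sum_{k=1}^p\log\sigma_k^2 .
\]
\end{proposition}

The difference of the two sides is twice a Kullback--Leibler divergence. If it vanished, the last
node of $\pi$ would have no children, and induction would show that $\pi$ is correct.
Appendix~\ref{app:gap} gives the full proof. We allow arbitrary measurable $g_k$ because we will
apply the proposition to $L^2$-limits of smooth functions. For the same reason we need no
closedness condition like the one in \citet[Lemma~3]{cam}.

\subsection{Estimation of the Ordering}

Let $\x_1,\dots,\x_N$ be independent copies of $\X$, and let $\widehat f_{k,\pi}$ be the estimate
obtained by regressing $X_k$ on $\X_{\varpi_\pi(k)}$ in this sample. The score of $\pi$ is
\begin{equation}\label{eq:score}
\widehat S(\pi)=\sum_{k=1}^p\log\widehat\sigma^2_{k,\pi},\qquad
\widehat\sigma^2_{k,\pi}=\frac1N\sum_{\ell=1}^N
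\bigl(x_{\ell k}-\widehat f_{k,\pi}(\x_{\ell,\varpi_\pi(k)})\bigr)^2 .
\end{equation}

\section{Background and Preliminaries}\label{sec:background}

We describe the estimator for a generic sample $(z_1,y_1),\dots,(z_N,y_N)$ in $\R^d\times\R$. On
$\R^N$ we use the inner product $\langle u,w\rangle_N=u^\top w/N$ and its norm $\|\cdot\|_N$. A
function $h$ that appears in place of a vector stands for $(h(z_1),\dots,h(z_N))^\top$. For
symmetric matrices, $M\preceq M'$ means that $M'-M$ is positive semidefinite.

\subsection{Boosting}

$L^2$-boosting with step size $\upsilon\in(0,1]$ starts from $\widehat f^{(0)}=0$. Each step fits
a base learner to the current residuals and adds $\upsilon$ times the fit to the estimate. If the
base learner maps responses $u$ to fitted values $Lu$, each step multiplies the residual vector by
$I-\upsilon L$. After $m$ steps,
\begin{equation}\label{eq:residual}
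y-\widehat f^{(m)}=Ry,\qquad R:=(I-\upsilon L)^m .
\end{equation}

\subsection{Reproducing Kernel Hilbert Spaces}\label{sec:rkhs}

Let $K$ be a continuous positive semidefinite kernel with $K(z,z)\le\kappa$ for all $z$, and let
$H$ be its Reproducing Kernel Hilbert Space (RKHS). Thus $K(\cdot,z)\in H$ and
$h(z)=\langle h,K(\cdot,z)\rangle_H$, and every $h\in H$ is continuous and bounded. The Gram
matrix $G$, with $G_{i\ell}=K(z_i,z_\ell)/N$, is positive semidefinite and has trace at most
$\kappa$. For $h\in H$ and $u\in\R^N$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\langle h,u\rangle_N^2
=\Bigl\langle h,\frac1N\sum_{\ell=1}^Nu_\ell K(\cdot,z_\ell)\Bigr\rangle_H^2
\le\|h\|_H^2\,\langle u,Gu\rangle_N .
\end{equation}
The base learner is kernel ridge regression, normalized as in the analysis of
\citet[Appendices~B.1 and~C]{kk}:
\[
L=G(G+\lambda I)^{-1},\qquad\lambda>0 .
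\]
Both $\lambda$ and $\upsilon$ are constant in $N$. Their analysis is written for $\upsilon=1$.

For a regression on $\X_A$ we use the additive Gaussian kernel
\[
K_A(\x_A,\x'_A)=\sum_{j\in A}\exp\Bigl(-\frac{(x_j-x'_j)^2}{2\varsigma_j}\Bigr)
\]
with fixed $\varsigma_j>0$, for which we may take $\kappa=p$. Its RKHS $H_A$ consists of the sums
$\sum_{j\in A}h_j(x_j)$ with $h_j$ in the RKHS of the $j$-th summand. In particular
$H_A\subset H_{A'}$ for $A\subset A'$. For $A=\emptyset$, the kernel, the space and the estimate
are zero.

\section{Boosting DAGs}\label{sec:dags}

From now on, $\widehat f_{k,\pi}$ in \eqref{eq:score} is the boosting estimate with kernel
$K_{\varpi_\pi(k)}$ after $m$ steps. Section~\ref{sec:assumptions} lists the remaining
assumptions. Section~\ref{sec:main} reduces the main theorem to a statement about a single
regression, which Section~\ref{sec:misspec} proves.

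\subsection{Assumptions}\label{sec:assumptions}

\begin{assumption}\label{ass:rkhs}
$f_k^0\in H_{\pa(k)}$ for $k=1,\dots,p$.
\end{assumption}

\begin{assumption}\label{ass:stop}
The number of steps $m=m(N)$ satisfies $m\to\infty$ and $m/N\to0$.
\end{assumption}

Assumptions~\ref{ass:cam} and~\ref{ass:rkhs} are among the hypotheses of the main theorem of
\citet[Section~4.2]{kk}. That theorem takes $m=N^\alpha$, up to rounding, where
\[
\alpha=\frac14\cdot\frac{C_u+C_d+1/2}{C_d+1}
\]
and $0<C_u<C_d$ are the constants of their eigenvalue assumption. Since $0<\alpha<1/2$,
Assumption~\ref{ass:stop} holds as well. Their theorem is therefore a special case of
Theorem~\ref{thm:main}. We do not use their conditions on conditional means and tails, on covering
numbers, or on eigenvalues.

\subsection{Main Theorem}\label{sec:main}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:cam}--\ref{ass:stop}, as $N\to\infty$,
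\[
\mathbb P\bigl(\widehat S(\pi^0)<\widehat S(\pi)
\text{ for all }\pi^0\in\Pi^0\text{ and }\pi\notin\Pi^0\bigr)\longrightarrow1 .
\]
\end{theorem}

\begin{proof}
Each $X_k$ is square-integrable because $f_k^0$ is bounded. For an ordering $\pi$ and
$A=\varpi_\pi(k)$, let $g_{k,\pi}(\X_A)$ be the orthogonal projection of $X_k$ onto the
$L^2$-closure of $\{h(\X_A):h\in H_A\}$. Theorem~\ref{thm:boost} below gives
\[
\widehat\sigma^2_{k,\pi}\toP\tau^2_{k,\pi}:=\E\bigl[(X_k-g_{k,\pi}(\X_A))^2\bigr].
\]
If $\pi\in\Pi^0$, then $f_k^0\in H_A$. Moreover, $\X_A$ is a function of
$(\varepsilon_j)_{j\in A}$, so the centered variable $\varepsilon_k$ is independent of it. Hence
$g_{k,\pi}=f_k^0$ and $\widehat S(\pi)\toP\sum_k\log\sigma_k^2$. If $\pi\notin\Pi^0$,
Proposition~\ref{prop:gap} shows that all $\tau^2_{k,\pi}$ are positive and that
$\widehat S(\pi)\toP\sum_k\log\tau_{k,\pi}^2>\sum_k\log\sigma_k^2$. Since there are finitely many
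orderings, the claim follows.
\end{proof}

\subsection{Boosting under Misspecification}\label{sec:misspec}

Let $K$ and $H$ be as in Section~\ref{sec:rkhs}, and let the $(z_\ell,y_\ell)$ be independent
copies of a pair $(Z,Y)$. No model for $Y$ given $Z$ is assumed.

\begin{theorem}\label{thm:boost}
Suppose that $\E[Y^2]<\infty$. Let $g(Z)$ be the orthogonal projection of $Y$ onto the
$L^2$-closure of $\{h(Z):h\in H\}$, and let $\tau^2=\E[(Y-g(Z))^2]$. Under
Assumption~\ref{ass:stop},
\[
\|y-\widehat f^{(m)}\|_N^2\toP\tau^2 .
\]
\end{theorem}

\begin{proof}
We first show that, with $c=(\kappa+\lambda)/\upsilon$, the symmetric matrix $R$ of
\eqref{eq:residual} satisfies
\begin{equation}\label{eq:spectral}
R^2\preceq I,\qquad RGR\preceq\frac cm\,I,\qquad (I-R)^2\preceq\frac m\lambda\,G .
\end{equation}
An eigenvector of $G$ with eigenvalue $\mu\in[0,\kappa]$ is an eigenvector of $R$ with eigenvalue
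$r=(1-a)^m$, where $a=\upsilon\mu/(\mu+\lambda)\in[0,1)$. Thus $0\le r\le1$ and
$\mu/c\le a\le\mu/\lambda$. The identity $1-r=a\sum_{i=0}^{m-1}(1-a)^i$ gives
$mar\le1-r\le ma$. Hence $\mu r^2\le car\le c/m$ and $(1-r)^2\le ma\le m\mu/\lambda$, which proves
\eqref{eq:spectral}.

Now put $e_\ell=y_\ell-g(z_\ell)$ and fix $h\in H$. Since $y=g+e$,
\[
Ry-e=\underbrace{R(g-h)}_{\rm I}+\underbrace{Rh}_{\rm II}-\underbrace{(I-R)e}_{\rm III}.
\]
Each inequality in \eqref{eq:spectral} controls one of these terms.

\medskip\noindent\textbf{Term I.}
We have $\|R(g-h)\|_N^2\le\|g-h\|_N^2$, and the right-hand side has mean $\E[(g(Z)-h(Z))^2]$.

\medskip\noindent\textbf{Term II.}
If $\|w\|_N=1$, then \eqref{eq:cs} with $u=Rw$ gives
\[
\langle Rh,w\rangle_N^2\le\|h\|_H^2\,\langle w,RGRw\rangle_N\le\frac cm\|h\|_H^2 .
\]
Maximizing over $w$ yields $\|Rh\|_N^2\le c\|h\|_H^2/m$.

\medskip\noindent\textbf{Term III.}
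We have $\|(I-R)e\|_N^2\le(m/\lambda)\langle e,Ge\rangle_N$. For every fixed $z$, the function
$K(\cdot,z)$ lies in $H$, so $\E[e_iK(z_i,z)]=0$ by the definition of $g$. Conditioning on
$(z_\ell,y_\ell)$ shows that $\E[e_ie_\ell K(z_i,z_\ell)]=0$ for $i\ne\ell$. Only the diagonal
terms remain:
\begin{equation}\label{eq:key}
\E\langle e,Ge\rangle_N
=\frac1{N^2}\sum_{i,\ell=1}^N\E\bigl[e_ie_\ell K(z_i,z_\ell)\bigr]
=\frac1N\,\E\bigl[e_1^2K(z_1,z_1)\bigr]\le\frac{\kappa\tau^2}N .
\end{equation}

Together, the three bounds give
\[
\E\|Ry-e\|_N^2\le
3\Bigl(\E\bigl[(g(Z)-h(Z))^2\bigr]+\frac{c\|h\|_H^2}m
+\frac{\kappa\tau^2}\lambda\cdot\frac mN\Bigr).
\]
The last two terms tend to $0$ by Assumption~\ref{ass:stop}. The first does not depend on $N$ and
can be made arbitrarily small by the choice of $h$. Hence $\E\|Ry-e\|_N^2\to0$. Finally,
$\|e\|_N\toP\tau$ by the law of large numbers, so the triangle inequality gives
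$\|y-\widehat f^{(m)}\|_N=\|Ry\|_N\toP\tau$.
\end{proof}

The same proof yields two extensions.

\begin{remark}[Data-driven stopping]
Before expectations are taken, the bounds on I--III hold for every sample and every $m$. So each
regression may choose its own $m$ from the data, for instance by an information criterion, within
a deterministic range $[m_-,m_+]$ with $m_-\to\infty$ and $m_+/N\to0$. It suffices to replace $m$
by $m_-$ in the bound on II and by $m_+$ in the bound on III.
\end{remark}

\begin{remark}[Functions outside the RKHS]
The RKHS of a Gaussian kernel on $\R$ is dense in $L^2(\nu)$ for every Borel probability measure
$\nu$ \citep[Theorem~4.63]{steinwart2008}. If all $f_{kj}^0(X_j)$ are square-integrable, then so is
$X_k$, and $f_k^0$ lies in the $L^2$-closure of $H_{\pa(k)}$. This is all that the proof of
Theorem~\ref{thm:main} needs from Assumption~\ref{ass:rkhs}, which can thus be replaced by
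$\E[f^0_{kj}(X_j)^2]<\infty$ for all edges $j\to k$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The consistency of the boosting score rests on two facts.
\begin{enumerate}
\item The training error of early-stopped boosting converges to the squared distance between the
response and the kernel space.
\item The sum of the logarithms of these distances is minimal exactly for the correct orderings.
\end{enumerate}
Misspecification causes no extra work in the first, because \eqref{eq:key} needs only that the
remainder is orthogonal to the kernel space, and this holds by construction. The argument makes
no statement about the error on new data. That error is the subject of an intermediate result of
\citet{kk}, which is of independent interest but is not needed to order the variables.

\appendix

\section{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

The likelihood comparison below follows \citet[Section~2.3]{cam}. The argument with the last child
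is that of \citet[Lemma~1]{rolland2022}.

\begin{proof}
Write $\phi_s$ for the density of $\mathcal N(0,s^2)$. The vector $\X$ has the density
\[
q^0(\x)=\prod_{k=1}^p\phi_{\sigma_k}\bigl(x_k-f_k^0(\x_{\pa(k)})\bigr).
\]
The set $\{\x:x_k=g_k(\x_{\varpi_\pi(k)})\}$ has Lebesgue measure zero, so $\tau_k>0$. Define
\[
q(\x)=\prod_{k=1}^p\phi_{\tau_k}\bigl(x_k-g_k(\x_{\varpi_\pi(k)})\bigr).
\]
Integrating out the variables in the reverse order of $\pi$ shows that $q$ is a probability
density. At $\x=\X$, the exponent of each Gaussian factor of $q^0$ and of $q$ has mean $-1/2$.
Therefore
\[
\E\Bigl[\log\frac{q^0(\X)}{q(\X)}\Bigr]=\sum_{k=1}^p\log\frac{\tau_k}{\sigma_k}.
\]
This is a Kullback--Leibler divergence, so it is positive unless $q=q^0$ almost everywhere. It
remains to show that, for any two products of the above forms, $q=q^0$ almost everywhere implies
$\pi\in\Pi^0$. We use induction on $p$, the case $p=1$ being trivial.

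Let $j$ be the last node of $\pi$. No $g_k$ depends on $x_j$, so $\log q$ is a quadratic
polynomial in $x_j$ with second derivative $-1/\tau_j^2$. Both densities are continuous in $x_j$,
so by Fubini's theorem they coincide on almost every line parallel to the $x_j$-axis. Since
$\partial_j^2\log q^0$ is continuous, it follows that
\begin{equation}\label{eq:leaf}
\partial_j^2\log q^0(\x)=-1/\tau_j^2\qquad\text{for all }\x\in\R^p .
\end{equation}
Suppose that $j$ has children in $D^0$, and let $k$ be the one that comes last in some correct
ordering. Then $j$ and $k$ have no common child, and $k$ is not a parent of $j$. So the $k$-th
factor of $q^0$ is the only one that involves both $x_j$ and $x_k$, and
\[
\partial_j^2\log q^0(\x)=\frac{(f^0_{kj})''(x_j)}{\sigma_k^2}\,x_k
+(\text{terms that do not depend on }x_k).
\]
By \eqref{eq:leaf}, $(f_{kj}^0)''$ vanishes identically, contrary to Assumption~\ref{ass:cam}.

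Hence $j$ has no children, and integrating over $x_j$ removes exactly the $j$-th factor from both
$q$ and $q^0$. By the induction hypothesis, $\pi$ orders the remaining $p-1$ nodes correctly.
Since the childless node $j$ comes last, $\pi\in\Pi^0$.
\end{proof}

\end{document}
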